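# A Simple Self-Contained Hardness Proof for Similarity Measure Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Similarity Measure Selection (SMS) asks for a set of classifiers that together detect as many anomalies as possible with a false positive rate of at most γ. Yan and Eidenbenz derived from the hardness of maximum coverage that SMS has no polynomial-time (1 − 1/e + ε)-approximation unless P = NP. We give a proof whose only hardness input is the NP-completeness of 3SAT. It consists of one counting inequality and a weak form of the PCP theorem, which we prove in full. The conclusion is also stronger: for each fixed 0 < γ < 1, SMS has no polynomial-time constant-factor approximation unless P = NP. The values γ = 0 and γ = 1, which the original statement includes, have to be excluded because SMS is solvable in polynomial time there.**

## I. Introduction

An anomaly detector is often assembled from many small classifiers and raises an alarm when any of them does. Each added classifier may catch new anomalies, but it may also cause new false alarms. Yan and Eidenbenz [22] met this trade-off in Sim-Watchdog, their detector for dynamic graphs, and formalized it as the SMS problem. Their main theorem says that SMS cannot be approximated within $1-1/e+\epsilon$ in polynomial time unless P = NP.

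Their proof gives each classifier a false alarm of its own. The false positive threshold then limits the number of classifiers, and SMS becomes maximum coverage. The difficulty is thereby passed to Feige's theorem [13], which rests on the PCP theorem [2, 3] and the parallel repetition theorem [18].

We let classifiers share false alarms instead. A classifier proposes values for a few variables, and every proposed value causes its own false alarms. Classifiers that agree pay for a value once, whereas classifiers that disagree pay for both values. The threshold thus enforces consistency, and plain repetition suffices to amplify the gap.

This paper makes three contributions. **(1)** We give a short reduction showing that, for each fixed $0<\gamma<1$, SMS has no polynomial-time constant-factor approximation unless P = NP. **(2)** The reduction needs only some constant gap for constraints over polynomial-size domains. We prove this known fact directly, so that no inapproximability theorem, PCP theorem or low-degree test is assumed. **(3)** We correct the original statement at $\gamma\in\{0,1\}$.

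Section II reviews earlier work, and Section III defines the problem. Section IV gives the results and the reduction, and Section V concludes. Appendix A proves the gap statement.

## II. Related Work

The only earlier proof of the theorem that we know of is the one in [22], together with the results behind it. Amireddy *et al.* [1] recently simplified the first of those results, the PCP theorem. They obtain a binary alphabet, which we do not need, and they quote the line-versus-point low-degree test of [2]. Using their proof would still leave parallel repetition, Feige's multi-prover system and partition gadgets, and the reduction of [22]. Section IV-C replaces all of these steps.

Covering problems with wanted and unwanted elements include Red-Blue Set Cover [10], Positive-Negative Partial Set Cover [17], and the margin problem of Boileau *et al.* [9]. Their objectives differ from that of SMS. The idea of charging for each value given to a variable is familiar from this area and from minimum label cover [10, 12]. Iyer and Bilmes [16] prove strong lower bounds for a submodular generalization of SMS, but these concern functions given by oracles. Our use of locally satisfying assignments, and of tuples to widen a gap, follows the classical reductions to clique and independent set [8, 14].

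The ingredients of Appendix A are also known:

- The arithmetization follows [4], with the vanishing certificate of [7] and vector-valued symbols as in [5].
- The map $\Phi$ is a bivariate version of the set-multilinear encoding of [1]. That paper is the closest earlier work to the appendix.
- Lemma 1 and its proof are due to Rubinfeld and Sudan [20].
- Lemma 2 is a case of the tensor code test of Ben-Sasson and Sudan [6], which uses an idea of Raz and Safra [19]; see also [21].
- Decoding a point through a random low-dimensional subspace goes back to [15, 20].

The appendix is short because it never reduces the alphabet and never reconstructs a global polynomial for the assignment.

## III. Problem Formulation

As in the selection algorithm and the hardness proof of [22], the input is a classification matrix with labeled columns. There are nonempty sets of *anomalous* and *normal* samples, and a set $S$ of similarity measures. The matrix records which samples each measure *flags*, that is, classifies as anomalous. We omit the first $\alpha$ samples of [22], which enter neither of the rates below.

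A subset $S'\subseteq S$ flags a sample if one of its members does. Its detection rate $d(S')$ is the fraction of anomalous samples that it flags. Its false positive rate $w(S')$ is the fraction of normal samples that it flags. The **SMS** problem is

$$\text{maximize } d(S') \quad\text{subject to}\quad w(S')\le\gamma .$$

We write $OPT$ for the optimal value. A *$c$-approximation* is an algorithm that always returns a feasible $S'$ with $d(S')\ge c\cdot OPT$.

## IV. The Hardness of Similarity Measure Selection

### A. Results

We first dispose of the two extreme thresholds.

**Theorem 1:** For $\gamma\in\{0,1\}$, SMS can be solved exactly in polynomial time.

*Proof:* Adding a measure never lowers $d$. For $\gamma=1$, select all measures. For $\gamma=0$, select all measures that flag no normal sample. □

Every other threshold is hard.

**Theorem 2:** Fix real numbers $0<\gamma<1$ and $0<c\le 1$. Unless P = NP, SMS with threshold $\gamma$ has no polynomial-time $c$-approximation.

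Taking $c=1-1/e$ gives Theorem 2 of [22] for every $0<\gamma<1$ and every $\epsilon>0$. It also gives the version in which $\gamma\in[0,1]$ is part of the input. For fixed $\gamma\in\{0,1\}$, the statement printed in [22] would imply P = NP, by Theorem 1. At these two values the reduction given there divides by zero.

### B. Constraint Systems

**Definition 1:** A *$q$-ary constraint system* has variables with explicitly listed nonempty domains, and a list of $m\ge1$ constraints. Each constraint is a list of $q$ variables, not necessarily distinct, with a table of the assignments to these variables that satisfy it.

**Theorem 3:** There are constants $q$ and $\delta>0$ and a polynomial-time algorithm that turns a 3CNF formula $\varphi$ into a $q$-ary constraint system with the following properties. If $\varphi$ is satisfiable, so is the system. Otherwise, every assignment violates at least $\delta m$ of its $m$ constraints.

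Appendix A proves this with $q=19$ and $\delta=10^{-6}$. It is also immediate from the basic PCP theorem, so a reader who grants that theorem needs only the next subsection.

### C. Proof of Theorem 2

Fix positive integers $\ell$ and $\lambda$ with

$$\Big(1-\frac{\delta}{q+1}\Big)^{\ell}<c,\qquad \lambda\ge\max\Big\{\frac1\gamma,\frac1{1-\gamma}\Big\}.$$

Given $\varphi$, take the system of Theorem 3 and build the following instance.

- **Measures.** A measure is a tuple $((j_1,\sigma_1),\dots,(j_\ell,\sigma_\ell))$, where each $j_k$ is a constraint and $\sigma_k$ is a satisfying assignment to its variables.
- **Anomalous samples.** These are the $m^\ell$ tuples of $\ell$ constraints. The measure above flags only $(j_1,\dots,j_\ell)$.
- **Normal samples.** There is a *triple* $(j,i,a)$ for each constraint $j$, each position $i\le q$, and each value $a$ in the domain of the $i$th variable of $j$. The measure above flags this triple if some $\sigma_k$ gives that variable the value $a$. Here $j$ need not be among $j_1,\dots,j_\ell$.

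Let $N\ge qm$ be the number of triples, and pad the normal samples to a total of $\lambda N$. Exactly $u=\lfloor\gamma\lambda N\rfloor-qm$ padding samples are flagged by every measure, and the others by none. This is possible because $0\le u\le\lambda N-N$ by the choice of $\lambda$. A nonempty selection is now feasible exactly when it flags at most $qm$ triples.

**[1] $\varphi$ satisfiable $\Rightarrow OPT=1$.** Take a solution of the system, and select the measures whose $\sigma_k$ are all restrictions of it. They flag every anomalous sample, and exactly one triple for each pair $(j,i)$.

**[2] $\varphi$ unsatisfiable $\Rightarrow OPT<c$.** Suppose that $S'$ flags at most $qm$ triples, and let $K$ be the set of constraints occurring in its members. Say that a value is *proposed* for a variable if some $\sigma_k$ in a member of $S'$ assigns it. Let $\tau$ be an assignment that gives each variable a proposed value whenever there is one.

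Each $j\in K$ has at least $q$ flagged triples $(j,i,a)$. If $\tau$ violates $j$, then $\tau$ differs from a satisfying assignment to $j$ occurring in $S'$. In that case some variable of $j$ has two proposed values, and $j$ has at least $q+1$ flagged triples. Since $\tau$ violates at least $\delta m-(m-|K|)$ members of $K$,

$$qm\ \ge\ q|K|+\delta m-(m-|K|). \tag{1}$$

Thus $|K|/m\le1-\delta/(q+1)$. Every flagged anomalous sample lies in $K^\ell$, so $d(S')\le(|K|/m)^\ell<c$.

The instance has polynomial size, and a $c$-approximation returns a selection with $d\ge c$ exactly when $\varphi$ is satisfiable. This decides 3SAT when $\gamma$ is rational. For arbitrary real $\gamma$ we need not compute $u$. We try every $u\in\{0,\dots,\lambda N-N\}$, and accept if some returned selection has $d\ge c$ and flags at most $qm$ triples. Part [1] applies to the correct $u$, and the bound in part [2] holds for every $u$. As 3SAT is NP-complete [11], the theorem follows. □

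## V. Conclusions

For every fixed threshold strictly between 0 and 1, SMS has no polynomial-time constant-factor approximation unless P = NP. The number $1-1/e$ in the earlier bound came from the passage through maximum coverage, as did the need for parallel repetition. Once measures share false alarms, inequality (1) enforces consistency directly. Like the result of [22], ours concerns worst-case classification matrices, and it does not predict how selection heuristics perform on real data.

## Appendix A: Proof of Theorem 3

Notation in this appendix is local. Random choices are uniform and independent unless stated otherwise.

### A. Construction

Assume that every clause of $\varphi$ has three literals, possibly repeated. Let $n$ be the larger of the length of $\varphi$ and a sufficiently large constant. Put

$$b=\lceil\sqrt{\log_2 n}\,\rceil,\qquad r=\lceil\log_b n\rceil,\qquad M=3r+3,\qquad D=18b^4 .$$

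Choose a prime $p\in[b^5,2b^5]$, which exists by Bertrand's postulate. Since $r=o(b^2)$ and $n$ is large,

$$2M\le b^2,\qquad p>15D>4000 .$$

Both $p^M\le(b^2n)^{18}$ and $p^{6b}=2^{O(b\log b)}$ are polynomial in $n$. Let $\mathbb F=\mathbb F_p$, $H=\{0,\dots,b-1\}\subset\mathbb F$ and $\Sigma=\mathbb F^{3+M}$.

Name the variables of $\varphi$ by distinct points of $H^r$. Write a point $z=(z_1,\dots,z_M)\in\mathbb F^M$ also as $(x_1,x_2,x_3,y_1,y_2,y_3)$, with $x_k\in\mathbb F^r$ and $y_k\in\mathbb F$. A clause says that, for some $k\le3$, variable $x_k$ has truth value $y_k\in\{0,1\}$. It is thus a point of $H^M$.

Let $C$ be the polynomial of degree less than $b$ in each variable that is 1 at the clauses and 0 elsewhere on $H^M$. With $Z(s)=\prod_{a\in H}(s-a)$, define for $v\in\Sigma$

$$E(z,v)=C(z)\prod_{k=1}^3(v_k-y_k)-\sum_{i=1}^M Z(z_i)\,v_{3+i}.$$

Since $Z$ vanishes on $H$,

$$z\text{ is a clause and }E(z,v)=0\ \Longrightarrow\ v_k=y_k\text{ for some }k\le3. \tag{2}$$

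Let $\Phi:\mathbb F^2\to\mathbb F^{6b}$ list the monomials $s^{ib^j}$ and $t^{ib^j}$ for $0\le i<b$ and $0\le j\le2$. Let $\beta_1,\dots,\beta_7$ be the interpolation coefficients for which $R(0)=\sum_i\beta_iR(i)$ whenever $\deg R\le6$. For a table $Y:\mathbb F^{6b}\to\Sigma$, write

$$Y_h(u)=\sum_{i=1}^7\beta_i\,Y(u+ih).$$

The **variables** of the system are the entries of the following tables:

- one table $f:\mathbb F^r\to\mathbb F$;
- one table $A:\mathbb F^M\to\mathbb F^M$;
- a table $Y^\pi:\mathbb F^{6b}\to\Sigma$ for each affine map $\pi:\mathbb F^2\to\mathbb F^M$, injective or not.

We abbreviate $T(z)=(f(x_1),f(x_2),f(x_3),A(z))\in\Sigma$.

There is one **constraint** for each choice of $\pi$, of $s,t\in\mathbb F$, and of $u,h\in\mathbb F^{6b}$. With $z=\pi(s,t)$, it requires

$$Y^\pi_h(u)=Y^\pi(u),\qquad Y^\pi_h(\Phi(s,t))=T(z),\qquad E(z,T(z))=0. \tag{3}$$

A constraint reads $8+7+4=19$ entries. There are $p^{3M+2+12b}$ constraints, and each domain has at most $p^{M+3}$ elements. The system can therefore be written out in polynomial time.

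### B. Completeness

Suppose that $\varphi$ is satisfiable. Let $f$ interpolate a satisfying assignment, with degree less than $b$ in each variable. The polynomial $C(z)\prod_k(f(x_k)-y_k)$ vanishes on $H^M$ and has total degree less than $2Mb\le b^3$.

Divide it successively by $Z(z_1),\dots,Z(z_M)$, and let $A$ list the quotients. Their total degrees are also less than $b^3$. The remainder vanishes on $H^M$ and has degree less than $b$ in each variable, so it is zero. Hence $E(z,T(z))=0$ for all $z$.

Every monomial of $T\circ\pi$ has both exponents below $b^3$. Writing the exponents in base $b$ expresses the monomial as a product of six coordinates of $\Phi$. Thus $T\circ\pi=Y^\pi\circ\Phi$ for some polynomial map $Y^\pi$ of total degree at most 6. For this map $Y^\pi_h=Y^\pi$ for all $h$, so all of (3) holds.

### C. Two Lemmas

**Lemma 1:** Let $Y:\mathbb F^{6b}\to\Sigma$ satisfy $\Pr_{u,h}[Y_h(u)\ne Y(u)]\le\varepsilon$. Then there is a polynomial map $\tilde Y$, of degree at most 6 in each variable, such that $\Pr_h[Y_h(u)\ne\tilde Y(u)]\le119\varepsilon$ for every $u$.

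*Proof:* We may assume that $119\varepsilon<1$. Fix $u$ and choose $h,h'$ at random. For $1\le i\le7$, the pair $(u+ih,h')$ is uniform. Hence

$$Y_h(u)=\sum_{i,j=1}^7\beta_i\beta_jY(u+ih+jh')$$

except with probability at most $7\varepsilon$. By symmetry, the same holds for $Y_{h'}(u)$. Fixing the best $h'$ gives a value $\tilde Y(u)$ with $\Pr_h[Y_h(u)\ne\tilde Y(u)]\le14\varepsilon$.

To bound the degree of $\tilde Y$, fix $u,h$ and choose $g,g'$ at random. Consider the equations

$$\tilde Y(u+ih)=\sum_{j=1}^7\beta_jY\big(u+ih+j(g+ig')\big)\qquad(0\le i\le7),$$

$$Y(u+jg)=\sum_{i=1}^7\beta_iY\big(u+jg+i(h+jg')\big)\qquad(1\le j\le7).$$

Each of the first eight fails with probability at most $14\varepsilon$, because $g+ig'$ is uniform. Each of the other seven fails with probability at most $\varepsilon$, because $(u+jg,h+jg')$ is uniform. As $119\varepsilon<1$, some $g,g'$ satisfy all of them. Then

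$$\tilde Y(u)=\sum_{j=1}^7\beta_jY(u+jg)=\sum_{i=1}^7\beta_i\tilde Y(u+ih).$$

Since $\mathbb F$ is a prime field, this recurrence determines $\tilde Y$ on any line from seven consecutive values. The polynomial of degree at most 6 through those values obeys the same recurrence, so it equals $\tilde Y$ on that line. Interpolating in one variable at a time completes the proof. □

For $G:\mathbb F^k\to\Sigma\cup\{\bot\}$, let $\Delta(G)$ be the least fraction of points at which $G$ differs from a polynomial map $\mathbb F^k\to\Sigma$ of degree at most $D$ in each variable. Here $\bot$ is a symbol outside $\Sigma$.

**Lemma 2:** Let $G:\mathbb F^3\to\Sigma\cup\{\bot\}$, and let $\theta=\frac1p\sum_P\Delta(G|_P)$, where $P$ ranges over the $3p$ axis-parallel planes. Then $\Delta(G)\le24\theta$.

*Proof:* We may assume that $24\theta<1$. Label each plane $P$ with a polynomial attaining $\Delta(G|_P)$. Two crossing planes *clash* if their labels differ on their common line. They then differ at $p-D\ge p/2$ or more points, and at each of these points one of the labels differs from $G$. For any two directions, the common lines partition $\mathbb F^3$, so there are at most $2\theta p^2$ clashing pairs.

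Call a plane *good* if it clashes with fewer than $p/3$ planes in each of the other two directions. In each direction, at most $12\theta p<p/2$ planes are not good.

Two crossing good planes never clash. Indeed, more than $p/3>D$ planes of the third direction clash with neither. Each of these meets the common line in a point where the two labels agree.

Interpolate the labels of $D+1$ good planes of the first direction by a polynomial map $Q$ of degree at most $D$ in each variable. The label of any good plane of the second direction agrees with $Q$ on $D+1$ parallel lines, and hence on the whole plane. Counting over the planes of the second direction gives $\Delta(G)\le12\theta+\theta$. □

### D. Soundness

Suppose that some tables violate a fraction $\varepsilon<10^{-6}$ of the constraints. We construct a satisfying assignment for $\varphi$. Put $T^*(z)=T(z)$ if $E(z,T(z))=0$, and $T^*(z)=\bot$ otherwise.

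**Step 1: $T^*$ is close to a polynomial on an average plane.** Let $\varepsilon_\pi$ be the violated fraction of the constraints with a given $\pi$, and apply Lemma 1 to $Y^\pi$. For random $s,t,h$, we have

$$\tilde Y^\pi(\Phi(s,t))=Y^\pi_h(\Phi(s,t))=T^*(\pi(s,t))$$

except with probability at most $119\varepsilon_\pi+\varepsilon_\pi$. The left side has degree at most $6\cdot3b\cdot b^3=D$ in each of $s$ and $t$. Therefore

$$\mathbb E_\pi\,\Delta(T^*\circ\pi)\le120\varepsilon<1/4000. \tag{4}$$

**Step 2: Every point has a majority value.** Fix any $z\in\mathbb F^M$. Say that $h\in\mathbb F^M$ *yields* $v\in\Sigma$ if there is a polynomial map $R:\mathbb F\to\Sigma$ of degree at most $3D$ with $R(0)=v$ and with $R(s)=T^*(z+sh)$ for at least $2p/3$ values of $s$. Two maps with this much agreement coincide at $p/3>3D$ or more points, so $h$ yields at most one value. We claim that some value $v(z)$ is yielded by more than half of all $h$.

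Choose a random linear map $B:\mathbb F^3\to\mathbb F^M$, and put $G(a)=T^*(z+Ba)$. On each axis-parallel plane that misses the origin, $a\mapsto z+Ba$ is a uniformly random affine map. By (4) and Lemma 2,

$$\mathbb E_B\,\Delta(G)\le24\cdot3\Big(\frac1{4000}+\frac1p\Big)\le0.036 .$$

For each $B$, fix a polynomial map $Q$ attaining $\Delta(G)$. Independently of $B$, choose a random linearly independent pair $a,a'\in\mathbb F^3$. Then $h=Ba$ and $h'=Ba'$ are independent and uniform.

For each $s\ne0$, the point $sa$ is uniform among the nonzero points. Hence, over $B$, $a$ and a random $s$,

$$\Pr[Q(sa)\ne T^*(z+sh)]\le\frac1p+0.036\cdot\frac{p^3}{p^3-1}<0.04 .$$

The map $s\mapsto Q(sa)$ has degree at most $3D$. By Markov's inequality, $h$ yields $Q(0)$ except with probability at most $0.12$, and so does $h'$. Two independent directions thus yield a common value with probability at least $0.76$. Fixing the best $h'$ proves the claim.

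**Step 3: The majority values satisfy $E(z,v(z))=0$.** Take a direction $h$ that yields $v(z)$ through a map $R$. The polynomial $s\mapsto E(z+sh,R(s))$ has degree at most $b^3+9D\le10D$. By the definition of $T^*$, it has at least $2p/3>10D$ roots. It is therefore zero, and we evaluate it at $s=0$.

**Step 4: The majority values come from one assignment.** Call $\rho\in\mathbb F$ a *reading* of $x\in\mathbb F^r$ if, for more than half of all $g\in\mathbb F^r$, some polynomial of degree at most $3D$ with constant term $\rho$ agrees with $s\mapsto f(x+sg)$ at $2p/3$ or more points. Two readings of $x$ share a direction $g$, so they are equal, as in Step 2.

For any $z$ and $k\le3$, the $k$th coordinate of $T(z+sh)$ is $f(x_k+sg)$, where $g$ is the $k$th block of $h$. This block is uniform when $h$ is. By Step 2, the coordinate $v_k(z)$ is therefore the reading of $x_k$.

Give each variable of $\varphi$ the truth value 1 if its reading is 1, and 0 otherwise. Let $z$ be a clause. By Step 3 and (2), some $x_k$ has reading $y_k\in\{0,1\}$, so the clause is satisfied. Hence $\varphi$ is satisfiable, which proves Theorem 3 with $q=19$ and $\delta=10^{-6}$. □
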